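# Exact Marginal Feasibility under Complex Constraints: A Characterization by Polynomial Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for classification under constraints on confusion matrices usually satisfy the constraints up to an error that vanishes with the sample size. We ask when the error can be zero in the marginal sense of split conformal prediction. For every distribution and every training sample, the confusion matrices, averaged over a calibration sample of fixed size per group, must satisfy the constraint.

We answer this for arbitrary constraints, including non-convex ones that involve unknown base rates. Call a distribution regular if its class-conditional laws are linearly independent within each group. At a regular distribution, the attainable confusion matrices are, up to closure, the endpoints of certain polynomial paths in the constraint set that start from a feature-blind rule. A single learner, which we do not claim to be efficient, converges to the best of them.

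It follows that equal G-mean, H-mean or Q-mean across groups can be enforced exactly, at no asymptotic cost on regular distributions. With binary labels and unknown base rates, the same holds for equal F-measure across two groups. For three groups, an exact rule can never predict the positive class. For Lipschitz constraints on class-conditional rates, and rules whose prediction probabilities are bounded below, we also determine the smallest marginal violation at regular distributions: $m$ examples correspond to paths of degree $\sqrt m$, up to logarithmic factors.

## 1 Introduction

Classifiers in lending, medicine and text analysis are often scored by metrics such as the G-mean or F-measure, and are expected to do equally well on several groups. Narasimhan [1] treats constrained tasks as optimization problems over confusion matrices, and gives consistent algorithms for convex and fractional-convex losses under convex constraints. The bounds on the constraints, like those on the loss, contain an error term. A constraint, however, is meant to hold. Which constraints can a learner meet with no error?

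Conditionally on a finite sample, one cannot expect a useful classifier to satisfy an equality such as equalized odds [6]. Conformal prediction [8] suggests a guarantee that remains available. We regard a calibration sample as part of the classifier's randomness, and impose the constraint on the resulting confusion matrices. Whether this can be done turns out to depend on the polynomial curves that the constraint set contains.

Our contributions are as follows. The constructions are feasible at every distribution, and their accuracy guarantees apply at regular ones.

- We characterize what exact rules can attain under an arbitrary constraint, and give one learner that attains it asymptotically (Theorems 1 and 2).
- We settle parity of the G-mean, H-mean, Q-mean and binary F-measure (Theorems 3 and 4).
- We show that, for two groups and two labels, exact parity of the $r$-th power mean of the error rates forces those rates to agree up to a swap, for integers $r\ge8$ (Theorem 5). For general polynomial constraints, the existence of an informative exact rule is undecidable (Theorem 6).
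- For Lipschitz constraints on rates, we relate sample size to path degree in both directions (Theorem 7). An analytic feasible path gives marginal violation $e^{-\Omega(m)}$, which is optimal for a cubic constraint (Theorem 8).

### 1.1 Related Work

Reductions and post-processing methods give approximate feasibility for linear, convex and linear-fractional constraints [1–5]. FaiREE [7] meets a positive fairness tolerance with high probability. These guarantees hold with high probability or in expectation for the violation of the realized classifier. Ours sets the violation of the averaged classifier to zero, while the realized confusion matrices approach the constraint set in probability.

The closest guarantees are marginal. Rank methods give exact demographic parity [9], and conformal risk control bounds one monotone risk [10]. Angelopoulos [11] treats non-monotone and vector-valued risks, with slack given by the stability of the algorithm. These constraints are linear in the law of the prediction. We know of no earlier characterization for general constraints.

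Our proofs borrow several ideas. The link between unbiased estimation and polynomials is due to Halmos [12]. Our positivity argument is a variant of Pólya's theorem with zeros [13], and inverting the Bernstein operator is a standard bias correction [14]. Algebraic divisibility was used to construct similar tests in [15]. Bernoulli factories simulate a prescribed function at rates governed by its smoothness [16, 17], and their rates parallel those in Section 5. Here no function is prescribed, and the natural candidate is singular where the features become uninformative. The Wronskian argument for Theorem 5 is classical [18], and Theorem 6 uses Denef's encoding of the integers [19].

## 2 Problem Setting

Let $\mathcal X$ be a standard Borel space with at least two points. There are $n\ge2$ labels and $M$ groups. In group $a$, a distribution $D$ has base rates $\pi^a_i>0$ and class-conditional laws $P^a_i$ on $\mathcal X$. We write $\pi_D$ for its base rates and $\Pi$ for the set of all positive base rates. We call $D$ **regular** if $P^a_1,\dots,P^a_n$ are linearly independent for each $a$. For binary labels, this says that features and label are dependent in every group.

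A classifier $h:\mathcal X\times[M]\to\Delta_n$ has rates and confusion matrices
$$R^a_{ij}=\mathbf E_{X\sim P^a_i}\,h_j(X,a),\qquad C^a_{ij}=\pi^a_iR^a_{ij}.$$
We write $R^D[h]$ and $C^D[h]=\pi_D\odot R^D[h]$ for the corresponding $M$-tuples. A **blind** classifier outputs a vector $q^a$ that does not depend on $x$. Every row of its $a$-th rate matrix is $q^a$, and we denote both the classifier and its rates by $q$.

Let $\mathcal R_D$ be the set of achievable rates. Let $\mathcal R^\kappa_D$ be the subset achieved with all $h_j\ge\kappa$. These sets are convex and compact. Put $\mathcal R^\circ_D=\bigcup_{\kappa>0}\mathcal R_D^\kappa$.

A **rule** of size $m$ maps a sample $S$, consisting of $m$ independent examples from each group, to a classifier $h_S$. Its mean classifier at $D$ is $\bar h_D=\mathbf E_S h_S$. The rates and confusion matrices of a rule are those of $\bar h_D$. They describe its prediction on a fresh example.

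A constraint is any set $K\subseteq(\mathbb R^{n\times n})^M$. A rule is **exact** if
$$C^D[\bar h_D]\in K\quad\text{for every }D,\text{ regular or not.}$$
A **learner** uses a training sample $S_1$ to select a rule, which it applies to an independent calibration sample $S_2$. It is exact if every rule it can select is exact. The guarantee is thus conditional on $S_1$ and marginal over $S_2$.

Our object of study is
$$\mathcal E_D=\text{closure of }\{R^D[\bar h_D]:\text{exact rules of any size}\}.$$

## 3 Arbitrary Constraints

**Definition (Admissible Path).** Let $\gamma(t,\pi)$ be a polynomial map into $M$-tuples of matrices, with row sums one on $[0,1]\times\Pi$. It is admissible for $D$ if there are nonempty label sets $J_a$ such that:

- **(A1)** $\pi\odot\gamma(t,\pi)\in K$ for all $t\in[0,1]$ and $\pi\in\Pi$.
- **(A2)** $\gamma(0,\pi)=q(\pi)$ is blind. For $j\in J_a$, the entry $q^a_j$ is a nonzero polynomial in $\pi$ with nonnegative coefficients. For $j\notin J_a$, column $j$ of $\gamma^a$ vanishes identically.
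- **(A3)** For each $t\in[0,1]$, we have $\gamma(t,\pi_D)=R^D[h]$ for some $h$ with $\inf_xh_j(x,a)>0$ for all $a$ and $j\in J_a$.

The **endpoint** of $\gamma$ is $\gamma(1,\pi_D)$.

For example, suppose the constraint involves only rates. Then any feasible polynomial path in $\mathcal R_D^\circ$ that starts at a blind classifier is admissible.

**Theorem 1 (Characterization).** *Let $K$ be arbitrary. For every $D$, the set $\mathcal E_D$ is contained in the closure of the endpoints of admissible paths. If $D$ is regular, every such endpoint is attained by an exact rule, so the two sets coincide.*

Necessity follows by gradually erasing the information in the features. For sufficiency, a single path must be turned into a rule that is feasible at all distributions, including those for which the endpoint is not achievable. We construct a rule whose rates at any $D'$ are $\gamma(s(D'),\pi_{D'})$. Here $s$ is a polynomial with values in $[0,1]$ and $s(D)=1$. It vanishes wherever the linear system that steers the rates becomes singular.

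The rule so constructed depends on $D$. The training sample removes this dependence.

> **Algorithm 1: Exact learner**
>
> **Input:** a loss $\psi$, a list of exact rules, and samples $S_1,S_2$ with $m$ examples per group.
> 1. From each sample, form $b=\lfloor\sqrt m\rfloor$ disjoint blocks of $b$ examples per group.
> 2. Call a rule eligible if it is among the first $m$ and has size less than $b$.
> 3. Run each eligible rule on every block of $S_1$ and test it on the block's last example in each group. Average the results to estimate its confusion matrices.
> 4. Select the rule whose estimate minimizes $\psi$. If an estimate has a zero row, select the first rule.
>
> **Output:** the average $\hat h$ of the selected rule's classifiers over the blocks of $S_2$.

**Theorem 2 (Optimal Exact Learner).** *Suppose $K$ admits an exact rule, and $\psi$ is continuous on confusion matrices with positive row sums. There is a list, depending only on $K$ and $\mathcal X$, for which Algorithm 1 is exact as soon as the first rule is eligible. At every regular $D$, in probability,*
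$$\psi(C^D[\hat h])\to\min_{z\in\mathcal E_D}\psi(\pi_D\odot z),\qquad \operatorname{dist}(C^D[\hat h],K)\to0.$$

By the definition of $\mathcal E_D$, the mean classifier of an exact rule cannot have a smaller loss.

## 4 Parity of Complex Metrics

For a convex constraint on rates that the uniform classifier satisfies, straight segments suffice in Theorem 1. We now turn to non-convex constraints. *Parity* of a metric means that it takes the same value in all groups.

In terms of the recalls $d_i=R_{ii}$, the G-mean is $(\prod_id_i)^{1/n}$ and the Q-mean is $(\frac1n\sum_i(1-d_i)^2)^{1/2}$. The H-mean is $n/\sum_id_i^{-1}$, taken to be zero if some $d_i=0$.

**Theorem 3 (G-mean, H-mean and Q-mean).** *Let the constraint be parity of one of these metrics, with any $n$ and $M$. At every regular $D$, the set $\mathcal E_D$ contains all feasible points of $\mathcal R_D$. Hence Algorithm 1 is exact and converges to the constrained Bayes loss.*

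For the rest of this section the labels are binary. The F-measure is $2\,\mathrm{TP}/(2\,\mathrm{TP}+\mathrm{FP}+\mathrm{FN})$.

**Theorem 4 (F-measure).** *Let the constraint be parity of the F-measure.*

*(a) If $M=2$, then $\mathcal E_D$ contains all feasible points of $\mathcal R_D$ at every regular $D$.*

*(b) If $M\ge3$, every exact rule predicts the positive class with probability zero at every $D$.*

*(c) If parity is required only at distributions with given base rates, the conclusion of (a) holds for every $M$ at the regular distributions with those base rates.*

The Q-mean is a power mean of the error rates with exponent two. Higher exponents behave differently. Let $x_a$ and $y_a$ denote the false positive and false negative rates in group $a$.

**Theorem 5 (Higher Power Means).** *Let $M=2$, let $r\ge8$ be an integer, and impose $x_1^r+y_1^r=x_2^r+y_2^r$. Every exact rule has $\{x_1,y_1\}=\{x_2,y_2\}$ at every $D$.*

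This has a cost that no sample size removes. Take a binary feature whose error rates are $(\frac14,\frac14)$ in one group and $(0,2^{1/r}/4)$ in the other. Predicting the feature is feasible, and its rates uniquely minimize $\sum_a(x_a+y_a)$. They lie outside the compact set $\mathcal E_D$.

The criterion in Theorem 1 cannot be replaced by a computable test.

**Theorem 6 (Undecidability).** *No algorithm decides, given $M$ and finitely many polynomial equations in the rates with rational coefficients, whether some exact rule has $x_1+y_1\ne1$ at some distribution.*

## 5 Approximate Feasibility

In this section the constraint is $\phi(R)=0$, where $\phi\ge0$ depends only on rates and is 1-Lipschitz in the maximum norm. The **violation** of a rule is $\sup_D\phi(R^D[\bar h_D])$. A rule has **floor** $\kappa$ if all its prediction probabilities are at least $\kappa$.

A **$\kappa$-path** is a map $\gamma:[0,1]\to\mathcal R^\kappa_D$ with $\gamma(0)$ blind. Its violation is $\sup_t\phi(\gamma(t))$.

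**Theorem 7 (Sample Size and Degree).** *Fix a regular $D$ and $\kappa>0$. There are $c,\kappa',\eta_0>0$, depending only on $D$ and $\kappa$, such that:*

*(a) For every polynomial $\kappa$-path of degree at most $k$, where $k\ge2$, there is a rule of size at most $ck^2\log^2k$ and floor $\kappa'$ whose rates at $D$ are $\gamma(1)$. Its violation is at most that of $\gamma$.*

*(b) For every rule of size $m$, floor $\kappa$ and violation $v$, and every $\eta\in(0,\eta_0)$, there is a polynomial $(\kappa/2)$-path ending at the rule's rates at $D$. It has violation at most $v+\eta$ and degree at most $\lceil\sqrt{2N\log(4N/\eta)}\rceil$, where $N=Mm+1$.*

For example, by Jackson's theorem, a feasible $\kappa$-path with $\beta$ continuous derivatives gives violation $O((\log m/\sqrt m)^\beta)$. For analytic paths we obtain the sharp order.

**Theorem 8 (Exponentially Small Violation).**

*(a) Let $D$ be regular and let $\gamma$ be a real-analytic $\kappa$-path of violation zero. For some $c>0$ and all large $m$, a rule of size $m$ has violation at most $e^{-cm}$ and rates at $D$ within $e^{-cm}$ of $\gamma(1)$.*

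*(b) Let $M=1$, $n=2$ and $\phi=|x^3+y^3-\frac12|/6$. For every $\epsilon>0$ there is $c'$ such that every rule of size $m\ge1$ with $|x+y-1|\ge\epsilon$ at some distribution has violation at least $e^{-c'm}$.*

The cubic in (b) crosses the blind line $x+y=1$ where $xy=1/6$. So (a) applies to it at every regular $D$, with a non-blind endpoint.

## 6 Conclusion

At regular distributions, polynomial paths determine what can be attained under exact marginal feasibility. For constraints on rates, their degree also determines the sample size needed for a given positive violation, up to logarithmic factors and the floor conditions of Theorem 7. We have not given running-time bounds or a convergence rate for the loss in Theorem 2. The characterization at non-regular distributions also remains open.

# Appendix

## A Proofs

Inequalities between arrays are entrywise.

### A.1 Proof of Theorem 1

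The proof uses four lemmas. The first associates a path with any rule.

Fix $D$ and put $\mu_a=\frac1n\sum_iP^a_i$. Let $D_{t,\pi}$ have base rates $\pi$ and class-conditional laws $tP^a_i+(1-t)\mu_a$. Write $\mu(h)$ for the blind classifier that averages $h(\cdot,a)$ under $\mu_a$.

**Lemma 9 (Path of a Rule).** *Let $\Gamma(t,\pi)$ be the rates at $D_{t,\pi}$ of a rule of size $m$, and let $N=Mm+1$.*

1. *$\Gamma$ is polynomial, and $\Gamma(0,\pi)$ is blind with nonnegative coefficients in $\pi$.*
2. *Each entry of $\Gamma(t,\pi_D)$ has the form $\sum_lc_l\binom Nlt^l(1-t)^{N-l}$ with $c_l\in[0,1]$.*
3. *$\Gamma(t,\pi_D)=R^D[th_t+(1-t)\mu(h_t)]$, where $h_t$ is the mean classifier at $D_{t,\pi_D}$.*

*Proof.* Condition on the sample's labels. Each label sequence has a monomial in $\pi$ as its probability. The $Mm$ sample features and the test feature are then drawn independently, each from its original class-conditional law with probability $t$ and from $\mu_a$ otherwise. Conditioning on these $N$ choices gives (1) and (2). Expanding the law of the test feature alone gives (3). ∎

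Fix an increasing sequence of finite partitions that generates the Borel sets of $\mathcal X$.

**Lemma 10 (Finite Reduction).** *Let $D$ be regular.*

1. *There is $c_D$ such that a tuple with row sums one within distance $\eta<\kappa/c_D$ of $\mathcal R_D^\kappa$ lies in $\mathcal R_D^{\kappa-c_D\eta}$. In particular, $\mathcal R^\circ_D$ is open among such tuples.*
2. *For every compact $Z\subset\mathcal R_D^\circ$, one of the partitions has the following properties. The laws $P^a_i$ remain linearly independent on it. There is a continuous map $\sigma$ from $Z$ to strictly positive classifiers constant on its cells, with $R^D[\sigma(z)]=z$, and with $\sigma(q)=q$ for blind $q\in Z$.*

*Proof.* The spaces of linear relations among $P^a_1,\dots,P^a_n$ on successive partitions decrease and have trivial intersection. So they are eventually trivial. The map $f\mapsto(\mathbf E_{P_i^a}f)_i$ therefore has a linear right inverse with values in functions constant on the cells of a fixed partition. Applying it to each column of a perturbation preserves zero row sums. This proves (1).

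If $h\ge\kappa$, its conditional expectations under $\mu_a$ on the partitions are at least $\kappa$ and converge in $L^1(\mu_a)$. Correcting their rates by the right inverse shows that every point of $\mathcal R_D^\circ$ is achieved by a positive classifier on some partition. The sets so achieved are increasing and eventually open. By compactness, one contains $Z$.

Among classifiers on this partition with rates $z$, let $\sigma(z)$ maximize $\sum_a\mathbf E_{\mu_a}\operatorname{Entropy}(h(X,a))$. On a $\mu_a$-null cell, use the average row of $z^a$. The maximizer is unique by strict concavity. It is positive because a positive feasible point exists and entropy has infinite slope at zero. It is continuous because the feasible polytope varies continuously with $z$. If $z=q$ is blind, every feasible $h$ has $\mu(h)=q$, so Jensen's inequality gives $\sigma(q)=q$. ∎

We now work on such a partition, with $\ell$ cells. A distribution is described by $n\times\ell$ matrices $\theta^a$ of joint label–cell probabilities. They range over a product $\Theta$ of closed simplices, and their row sums are $\pi=\pi(\theta)$. A classifier is a tuple of $\ell\times n$ stochastic matrices, and $C^a=\theta^ah^a$. Products below are taken group by group. Let $\theta_0$ correspond to $D$, and let $\hat\theta$ denote the empirical frequencies.

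A polynomial $f$ on $\Theta$ of degree at most $m$ has an unbiased estimator $[f]$ that depends only on $\hat\theta$. To obtain it, write each monomial as the probability that specified draws take specified values, and average the indicator over all orderings of the sample. It is unique by completeness of the multinomial family. In particular, $f\mapsto[f]$ is linear and $[1]=1$.

**Lemma 11 (Unbiased Estimators).** *If $\deg f\le k$ and $\varepsilon=4kM\sqrt{n\ell/m}\le\frac12$, then on every sample*
$$|[f]-f(\hat\theta)|\le2\varepsilon\|f\|_\infty.$$

*Proof.* Write the entries of $\theta^a$ as the squared coordinates of a unit vector. On a great circle, $f$ is a trigonometric polynomial of degree at most $2k$. Bernstein's inequality, applied one group at a time, gives
$$|f(\hat\theta)-f(\theta)|\le4k\|f\|_\infty\sum_a\big\|\sqrt{\hat\theta^a}-\sqrt{\theta^a}\big\|_2.$$
Each squared norm has expectation at most $n\ell/m$, since $(\sqrt{\hat p}-\sqrt p)^2\le(\hat p-p)^2/p$.

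The operator $\mathcal Bf(\theta)=\mathbf E_\theta f(\hat\theta)$ preserves polynomials of degree at most $k$, and on that space $\|\mathcal B-I\|\le\varepsilon$. Hence $\|\mathcal B^{-1}-I\|\le2\varepsilon$. By uniqueness, $[f]=(\mathcal B^{-1}f)(\hat\theta)$. ∎

The next lemma is the main step. Put $\omega=\prod_{a,i}\pi^a_i$.

**Lemma 12 (Lifting a Path).** *Let $D$ be regular and $Z\subset\mathcal R^\circ_D$ compact. Let $\gamma(t,\pi)$ be polynomial with row sums one, with $\gamma(0,\pi)=q(\pi)$ blind and $\gamma([0,1],\pi_D)\subset Z$. On the partition of Lemma 10 there exist:*

- *a polynomial $w:\Theta\to[0,1]$, divisible by $\omega$ and equal to $1$ exactly at $\theta_0$;*
- *a polynomial $G(t,\theta)$ with zero row sums;*
- *a constant $\kappa_0>0$ and an open neighborhood $\mathcal U$ of $\theta_0$,*

*such that, for every $L\ge1$, the map $F(\theta)=q(\pi)+w^{L-1}G(w^L,\theta)$ satisfies*
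$$\theta F(\theta)=\pi\odot\gamma(w^L,\pi)\ \text{ on }\Theta,\qquad F\ge\kappa_0\ \text{ on }\mathcal U.\tag{1}$$

*Suppose also that $\gamma$ does not depend on $\pi$. Then $w,\kappa_0,\mathcal U$ depend only on $D$ and $Z$. If $\deg\gamma\le k$, then $\deg G=O(k)$ and $|G|=O(k^2)$ on $[0,1]\times\Theta$. If $\gamma$ is instead real-analytic, (1) holds with $G$ a polynomial in $\theta$ whose coefficients are analytic in $t$.*

*Proof.* Let $V^a$ be a right inverse of $\theta^a_0$, and put $B^a=\theta^aV^a$. Define
$$\Delta=\Big(\frac{\omega(\theta)}{\omega(\theta_0)}\prod_a\det B^a\Big)^2,\qquad 
w=\Big(1-\frac{\|\theta-\theta_0\|_2^2}{2M}\Big)\,\Delta\,\Big(1+\frac{1-\Delta}{b}\Big)^b,$$
where $b\ge\max_\Theta\Delta$ is an integer. The product of the last two factors lies between $0$ and $\Delta e^{1-\Delta}\le1$, and $\Delta(\theta_0)=1$. So $w$ has the stated properties. Since $\det B^a$ divides $w$, there are polynomial matrices $H^a$ with $B^aH^a=wI$.

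Choose a polynomial map $\Phi$ with row sums one that is within $\delta$ of $\sigma$ on $Z$. Set
$$g(t,\pi)=\Phi(\gamma(t,\pi))-\Phi(\gamma(0,\pi)),\qquad 
e(t,\theta)=\theta g(t,\pi)-\pi\odot\big(\gamma(t,\pi)-\gamma(0,\pi)\big).$$
Both have zero row sums and vanish at $t=0$. Thus
$$G=(wg-VHe)/t$$
is a polynomial with zero row sums. It satisfies
$$\theta G=w\,\pi\odot\frac{\gamma(t,\pi)-\gamma(0,\pi)}{t}.$$
Substituting $t=w^L$ and using $\theta q=\pi\odot q$ gives the identity in (1).

Near $\theta_0$, the map $F$ is the value at $t=w^L$ of
$$q(\pi)+g(t,\pi)-VB^{-1}e(t,\theta).\tag{2}$$
At $\theta=\theta_0$, the term $q+g$ is within $2\delta$ of $\sigma(\gamma(t,\pi_D))$, because $\sigma(q)=q$. The residual $e$ is $\theta_0$ times this difference. So (2) is within $O(\delta)$ of $\sigma(\gamma(t,\pi_D))$ for all $t\in[0,1]$.

Let $3\kappa_0$ be the least entry of $\sigma$ on $Z$. Choose $\delta$ so that (2) is at least $2\kappa_0$ at $\theta_0$. Continuity, uniformly in $t$, then gives $\mathcal U$.

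If $\gamma$ does not depend on $\pi$, then $g$ and $\gamma$ are bounded in terms of $Z$ and $\Phi$ alone. Hence (2) is Lipschitz near $\theta_0$ uniformly over paths, and one $\mathcal U$ serves for all of them. Markov's inequality bounds $g/t$ and $(\gamma(t)-\gamma(0))/t$ by $O(k^2)$. The degree bound and the analytic case follow from the same formulas. ∎

*Proof of Theorem 1.*

**Necessity.** Apply Lemma 9 to an exact rule. Then $\Gamma$ satisfies (A1). Let $J_a$ consist of the columns of $\Gamma^a(0,\cdot)$ that are not identically zero.

For $t<1$, the joint law of the sample and test feature is mutually absolutely continuous with its law at $t=0$, for all positive base rates. So columns outside $J_a$ vanish identically, which gives (A2). For the same reason, $\mu(h_t)$ is positive on $J_a$. Lemma 9(3) now gives (A3) for $t<1$.

Therefore $\Gamma(\tau t,\pi)$ is admissible for every $\tau<1$. As $\tau\to1$, its endpoint tends to the rule's rates at $D$.

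**Sufficiency.** Let $\gamma$ be admissible. Delete the columns outside $J_a$. Lemmas 10–12 do not use the number of output labels, so they apply with $Z=\gamma([0,1],\pi_D)$.

Each entry of $q$ contains a monomial $c\pi^\alpha$ with $c>0$. Choose $b$ so that all these monomials divide $\omega^b$. Then $q\ge c\,\omega^b$ for some $c>0$. Outside $\mathcal U$ we have $w\le1-c_1$ for some $c_1>0$, and everywhere $w=O(\omega)$. Hence, outside $\mathcal U$,
$$|F-q|=O\big(\omega^b(1-c_1)^{L-1-b}\big).$$
Fix $L\ge b+2$ so large that this is at most $q/2$. Together with (1), this shows that $F>0$ wherever $\omega>0$. Moreover, $\omega^{b+1}$ divides $F-q$.

We claim that $[F]\ge0$ on every sample once $m$ is large. Consider an entry of $F$, and a monomial $c\pi^\alpha$ of the corresponding entry of $q$. Since $q$ has nonnegative coefficients, $[q]\ge c[\pi^\alpha]$ in this entry.

For every $(a,i)$, the entry of $F-q$ is $\pi^\alpha\pi^a_i$ times a fixed polynomial. Estimate the two factors on disjoint draws and average over orderings. For large $m$, this gives
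$$|[F-q]|\le c_2[\pi^\alpha\pi^a_i]\le2c_2\,\hat\pi^a_i\,[\pi^\alpha],$$
with $c_2$ independent of $m$. So the claim holds whenever some empirical label frequency $\hat\pi^a_i$ is at most $c/(2c_2)$. Otherwise $\hat\theta$ lies in a fixed compact set on which $F>0$, and the claim follows from Lemma 11.

The rows of $[F]$ sum to one, so $h_S=[F]$ is a rule. Its mean classifier is $F(\theta)$. By (1) and (A1) it is exact. Since $w(\theta_0)=1$, its rates at $D$ are $\gamma(1,\pi_D)$. ∎

### A.2 Proof of Theorem 2

The rules just constructed are finite tables on one of countably many partitions. For each partition and size, the exact tables form a subset of a Euclidean space. Choose a countable dense subset of each, and list all the chosen tables after one arbitrary exact rule. Rates are continuous in the table. By Theorem 1, the rates of the listed rules are dense in $\mathcal E_D$ at every regular $D$.

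The estimates in Step 3 are averages of $b$ independent, bounded, unbiased terms. By Hoeffding's inequality and a union bound over at most $m$ rules, they are uniformly consistent. Every fixed rule is eventually eligible. So the loss of the selected rule's mean classifier converges to the stated minimum.

Averaging over blocks leaves the mean classifier unchanged, and hence preserves exactness. Given $S_1$, each entry of $C^D[\hat h]$ has variance at most $1/b$ about its mean. Both limits follow. ∎

### A.3 Proof of Theorem 3

In each case the constraint is parity of $U=\sum_if(d_i)$, where $f(d)$ is $\log d$, $-1/d$ or $-(1-d)^2$. These functions are strictly increasing and strictly concave. Let $u$ be the uniform classifier. By Jensen's inequality, its diagonal is the unique maximizer of $U$ subject to $\sum_id_i\le1$.

Let $z\in\mathcal R_D$ be feasible. We may assume that the common value of $U$ is finite. If it is $-\infty$, choose on each segment $[u,z^a]$ a point with $U=-k$, and let $k\to\infty$. These feasible points tend to $z$.

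**A continuous path.** Put $\lambda(t)=(1-t)U(u)+tU(z^a)$, which is the same for all groups. In each group we construct a path from $u$ to $z^a$ along which $U=\lambda(t)$. Let $d$ be the diagonal of $z^a$.

*Case (a): $\sum_id_i\le1$, or all $d_i$ are equal.* Then $U$ is constant or strictly monotone on $[u,z^a]$, and we reparametrize this segment.

*Case (b): otherwise.* Let $q$ be the blind classifier $d/\sum_id_i$. Then $U(q)<\min\{U(u),U(z^a)\}$. Consider the segment from $(1-t)u+tz^a$ to $q$. We claim that it contains exactly one point with $U=\lambda(t)$.

For $0<t<1$, the concave function $U-\lambda(t)$ is positive at the start of the segment and negative at its end. For $t=0$ and $t=1$, it is zero at the start and negative afterwards. This proves the claim. By uniqueness and compactness, the point depends continuously on $t$.

In both cases the path gives positive weight to $u$ for $t<1$. Restricting it to $[0,\tau]$, with $\tau$ close to one, gives a feasible path in $\mathcal R_D^\circ$ from $u$ to a point close to $z$.

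**A polynomial path.** Each of the following formulas enforces parity identically in its parameters $\rho$ and $\xi$:
$$\begin{aligned}
\text{G-mean:}\quad&d^a_i=\xi^a_i\ \ (i\ge2),\qquad d^a_1=\rho\prod_{b\ne a}\prod_{i\ge2}\xi^b_i;\\
\text{H-mean:}\quad&d^a_i=\rho\prod_{(b,l)\ne(a,i)}\xi^b_l,\qquad\text{where }\textstyle\sum_i\xi^a_i=1;\\
\text{Q-mean:}\quad&\mathbf 1-d^a=\rho\,\big(2\xi^a,\,1-\|\xi^a\|_2^2\big)\prod_{b\ne a}\big(1+\|\xi^b\|_2^2\big),\qquad\xi^a\in\mathbb R^{n-1}.
\end{aligned}$$
Our path has continuous parameters. For the G-mean this is immediate. For the H-mean, take $\xi^a_i\propto1/d^a_i$. For the Q-mean, take the stereographic coordinates of the positive unit vector in direction $\mathbf 1-d^a$.

Approximate the free parameters uniformly by polynomials with the same values at $t=0$. Do the same for the off-diagonal entries, except for one in each row, which is fixed by the row sum. Since $\mathcal R_D^\circ$ is open, a close approximation is admissible. Theorem 1 gives $z\in\mathcal E_D$. ∎

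### A.4 Proof of Theorem 4

Let $p_a$ be the positive base rate, and put $N_a=1-\mathrm{TN}_a\ge p_a$. The F-measure is $2\mathrm{TP}_a/(\mathrm{TP}_a+N_a)$. We may therefore take $K$ to be the set defined by $\mathrm{TP}_aN_b=\mathrm{TP}_bN_a$ for all $a,b$.

**(a)** For parameters $\xi\in\mathbb R^3$, set
$$\mathrm{TP}_1=p_1p_2\xi_1,\qquad N_1=1-(1-p_1)(1-p_2)\xi_2,$$
$$(\mathrm{TP}_2,N_2)=\big(1+(1-p_2)\xi_3\big)(\mathrm{TP}_1,N_1).$$
The constraint holds identically. The rates $\mathrm{TP}_a/p_a$ and $(1-N_a)/(1-p_a)$ are polynomials in $(p,\xi)$. At $\xi=(1,1,0)$ they describe the blind rule $q^1=\pi^2$, $q^2=\pi^1$, which satisfies (A2).

Fix the base rates of $D$ and a feasible $z\in\mathcal R_D$. On the segment from $q^a$ to $z^a$, the ratio $\mathrm{TP}_a/N_a$ is constant or strictly monotone. Its end values agree across groups. Reparametrize each segment so that the ratio is affine in $t$. This gives a continuous feasible path, which lies in $\mathcal R_D^\circ$ for $t<1$.

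Along this path, $\mathrm{TP}_1$, $N_1$ and $N_2/N_1$ determine a continuous $\xi(t)$. Approximate it on $[0,\tau]$ by a polynomial with the same value at zero. The result is admissible, with endpoint arbitrarily close to $z$.

**(b)** Take an admissible path, and let the polynomial $q_a(p)$ be its initial probability of a positive prediction in group $a$. The corresponding F-measure is $2p_aq_a/(p_a+q_a)$.

Suppose some $q_a$ is nonzero. By (A2) and parity, all are then positive on $(0,1)^M$, and $1/q_a+1/p_a$ does not depend on $a$. For $a\ne b$, this rearranges to
$$\big(p_ap_b+(p_a-p_b)q_b\big)\big(p_ap_b-(p_a-p_b)q_a\big)=p_a^2p_b^2.$$
By unique factorization in $\mathbb R[p_1,\dots,p_M]$, the second factor is $c\,p_a^ip_b^j$. Setting $p_a=p_b$ gives $c=1$ and $i+j=2$. Thus $q_a$ is $0$, $-p_a$ or $p_b$, and positivity leaves only $q_a=p_b$.

This must hold for every $b\ne a$, which is impossible when $M\ge3$. So all $q_a$ vanish. By (A2), the positive column vanishes along the whole path. The first part of Theorem 1 completes the proof.

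**(c)** Here (A1) restricts the path only at the given base rates. Choose constants $q_a\in(0,1)$ whose F-measures have a common value in $(0,\min_a2p_a/(1+p_a))$. Join $q$ to $z$ as in (a). Along this path, $\mathrm{TP}_a=\rho N_a$ for a common $\rho(t)$. Approximating $\rho$ and the $N_a$ on $[0,\tau]$ by polynomials with the same initial values gives an admissible path. ∎

### A.5 Proof of Theorem 5

The conclusion is a closed condition, so it suffices to prove it along an admissible path at $\pi_D$. Initially $x_a+y_a=1$. Since $x^r+(1-x)^r$ determines $\{x,1-x\}$, the conclusion holds at $t=0$. If one $J_a$ is a singleton, it follows that both are, and the path is constant.

Otherwise, all four error rates are positive on $[0,1]$. Divide them by their greatest common divisor to obtain polynomials $f_1,\dots,f_4$, positive on $[0,1]$. Their $r$-th powers have a vanishing signed sum, and so span a space of dimension at most three.

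*Dimension three.* Any three of the $f_i^r$ have the same nonzero Wronskian $W$, up to sign. The column of the Wronskian belonging to $f_i^r$ is divisible by $f_i^{r-2}$. At any complex point some $f_i$ is nonzero, and we can compute $W$ from the other three. Hence $\prod_if_i^{r-2}$ divides $W$.

Order the degrees as $k_1\le\dots\le k_4$. Then
$$(r-2)(k_1+k_2+k_3+k_4)\le\deg W\le r(k_1+k_2+k_3)-3.$$
So $(r-2)k_4\le6k_4-3$, which is false for $r\ge8$.

*Dimension two.* Fermat's theorem for polynomials says that, for $r\ge3$, the $r$-th powers of three pairwise non-proportional polynomials are linearly independent. So the $f_i$ form exactly two proportionality classes, and the signed sum vanishes within each. By positivity, each class contains one polynomial from each group, and these two are equal.

*Dimension one.* All four error rates are proportional. The conclusion at $t=0$ then holds for every $t$. ∎

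### A.6 Proof of Theorem 6

We first recall the polynomial Pell equation. For nonconstant $T\in\mathbb R[t]$, the polynomial solutions of $X^2-(T^2-1)Y^2=1$ are
$$X+Y\sqrt{T^2-1}=\pm\big(T+\sqrt{T^2-1}\big)^k,\qquad k\in\mathbb Z.\tag{3}$$
To see this, view the solutions as a multiplicative group of Laurent series in $1/t$. If $Y\ne0$, the degree of the series has absolute value $\deg X\ge\deg T$. So the degree homomorphism has kernel $\{\pm1\}$, and $T+\sqrt{T^2-1}$ has the least positive degree. In (3), $Y$ takes the value $\pm k$ wherever $T=1$.

Let $Q\in\mathbb Z[k_1,\dots,k_l]$ be nonconstant. Introduce unknowns $\lambda,\lambda',\tau$, and $X_i,Y_i,W_i,Z_i,Z_i'$ for $i\le l$. Represent each as $x_a-\frac12$ for its own group $a>1$. Impose
$$1-x_1-y_1=\lambda\tau,\qquad(1+\lambda)(1+\lambda')=1,\qquad(1+Z_i)(1+Z_i')=1,$$
$$X_i^2-(\tau^2+2\tau)Y_i^2=\lambda^2,\qquad Y_i=Z_i+\tau W_i,\qquad\lambda^{\deg Q}Q(Z/\lambda)=0.$$

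Suppose an exact rule has $x_1+y_1\ne1$ at some distribution, and consider its path from Lemma 9. The polynomials $1+\lambda$ and $1+Z_i$ are units, so $\lambda$ and $Z_i$ are constant. By the first equation, $\lambda\ne0$, $\tau(0)=0$ and $\tau$ is nonconstant. Applying (3) with $T=1+\tau$ shows that $Z_i/\lambda=Y_i(0)/\lambda$ is an integer. So $Q$ has an integer root.

Conversely, given an integer root, take $\tau=t/4$ and scale the corresponding solutions of (3) by a small constant $\lambda>0$. The equations determine the remaining unknowns as polynomials. For small $\lambda$, all unknowns lie in $(-\frac12,\frac12)$ on $[0,1]$. Put $x_1=y_1$, and use blind classifiers in the other groups. This path is admissible for a distribution whose feature determines the label, so Theorem 1 supplies the required rule.

The existence of integer roots is undecidable [20]. ∎

### A.7 Proof of Theorem 7

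**(a)** Apply Lemma 12 with $Z=\mathcal R^\kappa_D$. Here $q=\gamma(0)\ge\kappa$. Since $|G|=O(k^2)$, some $L=O(\log k)$ gives $|F-q|\le\kappa/2$ outside $\mathcal U$. Hence
$$F\ge2\kappa':=\min\{\kappa_0,\kappa/2\}\quad\text{on }\Theta,\qquad\deg F=O(k\log k).$$
By Lemma 11, $[F]\ge\kappa'$ for some $m=O(k^2\log^2k)$. By (1), the rule $[F]$ has rates on the path at every distribution, and rates $\gamma(1)$ at $D$.

**(b)** By Lemma 9, $\Gamma(t)=\Gamma(t,\pi_D)$ is a $\kappa$-path of violation at most $v$. Substitute $t=(1+\cos\zeta)/2$. For complex $\zeta$,
$$|t|+|1-t|=\cosh(\operatorname{Im}\zeta).$$
Lemma 9(2) therefore bounds each entry of $\Gamma$ by $\exp(N(\operatorname{Im}\zeta)^2/2)$. Shifting the Fourier integral to $|\operatorname{Im}\zeta|=j/N$ bounds its $j$-th Chebyshev coefficient by $2e^{-j^2/(2N)}$.

Truncate the Chebyshev expansion at degree $k$, and add an affine function to restore both endpoints. This preserves row sums and changes the path by at most $4Ne^{-k^2/(2N)}$. For the stated degree, this is at most $\eta$. By Lemma 10(1), the new path lies in $\mathcal R_D^{\kappa/2}$ when $\eta<\eta_0:=\min\{1,\kappa/(2c_D)\}$. Its violation is at most $v+\eta$. ∎

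### A.8 Proof of Theorem 8

**(a)** Use the analytic case of Lemma 12. As in A.7, fix $L$ so that $F\ge\kappa_1>0$ on $\Theta$, and put $s=w^L$. Expanding in Chebyshev polynomials gives
$$F=q+\sum_{j\ge0}T_j(2s-1)\,G_j(\theta).$$
The $G_j$ have zero row sums and bounded degree. By analyticity, $\|G_j\|_\infty=O(\rho^j)$ for some $\rho<1$.

Fix an integer $b$ with $5^{1/b}\rho<1$. By Lemma 11, a block of constant size gives unbiased estimators of $T_j(2s-1)$ for all $j\le b$, each bounded by $2$. For $j>b$, use
$$T_j=2T_bT_{j-b}-T_{|j-2b|},$$
estimating $T_b$ on a fresh block. By induction, for $j\ge1$ the first $\lceil j/b\rceil$ blocks give an unbiased estimator of $T_j(2s-1)$ bounded by $5^{\lceil j/b\rceil}$.

Multiply this by $[G_j]$, computed on one separate block. The resulting estimator of the $j$-th term is unbiased, has zero row sums, and is $O((5^{1/b}\rho)^j)$.

Choose $j_0$ so that the terms with $j>j_0$, and also their estimators, total at most $\kappa_1/4$ in absolute value. The polynomial consisting of $q$ and the terms with $j\le j_0$ is then at least $3\kappa_1/4$. By Lemma 11, its unbiased estimator is at least $\kappa_1/2$ for large $m$.

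Add the estimators for $j_0<j\le c_1m$, with $c_1>0$ small enough that their blocks fit in the sample. The sum is a classifier. Its mean is within $O(\rho^{c_1m})$ of $F$, uniformly on $\Theta$. Both claims follow from (1) and the Lipschitz property of $\phi$.

**(b)** Let the rule have violation $v$. By Lemma 9, its error rates along the path are polynomials $x(t),y(t)$ of degree at most $m+1$, with $x(0)+y(0)=1$. The polynomial $P=x^3+y^3-\frac12$ satisfies $|P|\le6v$ on $[0,1]$. For $A\ge2$, the Bernstein–Walsh inequality gives
$$|P(t)|\le6v(4A+3)^{3(m+1)}\qquad\text{for complex }|t|\le A.$$

Suppose the right side is less than $1/2$. Then $x^3+y^3$ has no zero in this disc, so the meromorphic function $x/y$ omits the three cube roots of $-1$. By the theorems of Montel and Marty, meromorphic functions on the unit disc that omit three fixed values have uniformly bounded spherical derivatives on the disc of radius $1/2$. After rescaling, the spherical derivative of $x/y$ on $[0,1]$ is $O(1/A)$.

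Thus the direction of the nonnegative vector $(x,y)$ changes by $O(1/A)$ along the path. Since also $x^3+y^3=\frac12+O(v)$ and $v\le A^{-6}$, we get $|x(1)+y(1)-1|=O(1/A)$. For $A$ large enough in terms of $\epsilon$, this contradicts the hypothesis. Hence
$$v\ge\tfrac1{12}(4A+3)^{-3(m+1)},$$
as required. ∎
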